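# Constrained Robust Assortment Optimization Under the Multinomial Logit Choice Model

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study robust assortment optimization under the multinomial logit model when only some assortments may be offered. Without constraints, it is known that offering every product whose revenue exceeds a threshold is optimal for any compact uncertainty set. We extend this result to every downward closed constraint. In our model, the unknown preference weights stay fixed while $T$ customers arrive, inventory is unlimited, and the firm observes whether each customer buys. Let $W^*$ be the smallest optimal revenue per customer over the convex hull of the uncertainty set, and let $\chi$ be the number of feasible assortments needed to cover the products. We give a randomized policy whose worst case expected revenue is at least $(T-\chi+1)W^*$. It offers only products with revenue above $W^*$, and it changes the assortment only after a customer leaves without buying. If the uncertainty set is convex, then no policy guarantees more than $TW^*$. The known theorem is the case $\chi=1$. When at most $K$ of the $n$ products may be offered, we reduce the loss to $n/K-1$ customers and show that this constant is best possible. For a single customer, a size constraint and a finite uncertainty set, we compute a random assortment that earns half of the optimal worst case revenue, and show that approximating the optimal value within any larger constant factor is NP-hard.

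## 1. Introduction

A firm that chooses an assortment rarely knows the parameters of its choice model. For the multinomial logit model, Rusmevichientong and Topaloglu (2012) show that this uncertainty is easy to handle when any assortment may be offered. Their main theorem states that, for any compact uncertainty set, the worst case expected revenue is maximized by offering the products whose revenues exceed the optimal worst case revenue. This assortment also guarantees as much as a firm that knows the parameters would earn in the least favorable scenario. In practice, however, display space is limited and some products exclude each other. The same authors solve the size-constrained problem for rectangular uncertainty sets, and remark that the general case appears intractable.

In this paper, we allow both an arbitrary compact uncertainty set and an arbitrary downward closed family of feasible assortments. No fixed assortment can satisfy the theorem in this generality, and neither can a lottery over assortments (Example 3.7). We show that the theorem returns, up to a fixed number of customers, once the firm may react to whether the last customer made a purchase.

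In Section 3, the firm serves $T$ customers who share the same unknown preference weights. Our benchmark $W^*$ is the revenue per customer of an informed firm, minimized over the convex hull of the uncertainty set. We introduce rotation policies, which keep the current assortment after a sale and move to another one after a no purchase. Our main result is that a rotation policy using only products with revenue above $W^*$ earns at least $(T-\chi+1)W^*$ in every scenario (Theorem 3.4). Here, $\chi$ is the smallest number of feasible assortments that cover the products. For convex uncertainty sets, this is optimal up to the revenue of $\chi-1$ customers. Without constraints, the loss vanishes and we recover the theorem of Rusmevichientong and Topaloglu (Corollary 3.5).

We also show that a loss of this size is unavoidable. No policy can replace $\chi$ by a constant below the fractional covering number of the feasible family (Theorem 3.6). The two bounds determine the worst case loss to within one customer for every matroid. For assortments of size at most $K$, we determine it exactly, and it equals $n/K-1$. Under a size or matroid constraint and polyhedral uncertainty, the policy can be computed to any accuracy in polynomial time.

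In Section 4, we consider a single customer, so that no feedback is available. Under a size constraint and a finite uncertainty set, we show that the approximation threshold for the best random assortment is exactly $1/2$ (Theorem 4.1).

The main message is that the cost of constraints in the robust logit model is paid only once. A firm that displays 20 of 1,000 products can guarantee $W^*$ from all but 49 customers, whatever the horizon, the revenues and the uncertainty set. It does not need to estimate any parameter.

## 2. Literature Review

When the parameters are known, Talluri and van Ryzin (2004) show that revenue-ordered assortments are optimal, and Rusmevichientong et al. (2010) solve the size-constrained problem. The robust theorem that we extend is Theorem 3.2 in the September 2011 version of Rusmevichientong and Topaloglu (2012). Désir et al. (2024) prove a min-max duality for the unconstrained problem under the Markov chain choice model with row-wise uncertainty. Sturt (2021) studies robustness over ranking-based models.

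Efficient algorithms for constrained robust problems rely on special uncertainty sets. Mehmanchi et al. (2020) show that robust single-ratio 0-1 programs are NP-hard under polyhedral uncertainty, and give polynomial algorithms for budgeted sets. Lu et al. (2026) treat size constraints when the choice probabilities lie in a Kullback–Leibler ball around a logit model.

The closest work is Wang et al. (2024), who introduce random assortments into robust assortment optimization. They show that randomization has no value in the unconstrained logit problem but can help under a size constraint, and they develop solution methods. Their logit model is the case $T=1$ of ours. To our knowledge, neither a duality theorem with a horizon-independent loss nor the approximation threshold of their problem was known.

Several of our tools come from elsewhere. Repeating an assortment until a no purchase occurs is the device that Agrawal et al. (2019) use to estimate preference weights, and it resembles the stay-with-a-winner rule of Robbins (1952). The proportionality between sales and no purchases in Lemma 3.2 underlies the sales-based linear program of Gallego et al. (2015). The rounding argument in Theorem 4.1(a) is that of El Housni and Hennebelle (2026, Lemma 2), and is related to the prophet inequality of Goyal et al. (2023). In that part, we add only the observation that one threshold and one sampling distribution serve all scenarios.

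Learning policies such as that of Agrawal et al. (2019) compete with the optimal revenue under the true parameters. This benchmark is more demanding than ours, and their regret bound is of order $\sqrt{nT}$, up to logarithmic factors, for bounded preference weights. Constant regret is known in bandit problems with a known optimal mean and gap (Bubeck et al., 2013), and against satisficing targets (Feng et al., 2026). Our constant involves no gap and no bound on the preference weights.

## 3. A Sequential Model: Robust Assortment Optimization with Constraints

The products are indexed by $\mathcal A=\{1,\ldots,n\}$, and product $i$ has revenue $r_i>0$. The feasible assortments form a family $\mathcal F$ of subsets of $\mathcal A$. We assume throughout that $\mathcal F$ contains all singletons and is downward closed, so that subsets of feasible assortments are feasible. The *size constraint* is the family $\{S:|S|\le K\}$, where $1\le K\le n$.

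A customer with preference weights $\boldsymbol v\in\mathbb R^n_{++}$ who is offered $S$ buys product $i\in S$ with probability $\phi_i(S,\boldsymbol v)=v_i/(1+\sum_{\ell\in S}v_\ell)$. She buys nothing with the remaining probability $\phi_0(S,\boldsymbol v)$. The weights lie in a nonempty compact set $\mathcal V\subset\mathbb R^n_{++}$. Fixing the no purchase weight at one loses no generality, since dividing by an uncertain no purchase weight preserves compactness and convexity (Boyd and Vandenberghe, 2004, Section 2.3.3). The expected revenue is $f(S,\boldsymbol v)=\sum_{i\in S}r_i\phi_i(S,\boldsymbol v)$. Clearing the denominator gives

$$f(S,\boldsymbol v)\ge z\quad\Longleftrightarrow\quad\sum_{i\in S}v_i(r_i-z)\ge z,\tag{1}$$

and the same holds with both inequalities reversed.

The best fixed assortment guarantees

$$Y^*(\mathcal V)=\max_{S\in\mathcal F}\min_{\boldsymbol v\in\mathcal V}f(S,\boldsymbol v).\tag{FIXED ROBUST}$$

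Writing $\mathsf{Conv}(\mathcal V)$ for the convex hull of $\mathcal V$, our benchmark is

$$W^*(\mathcal V)=\min_{\boldsymbol v\in\mathsf{Conv}(\mathcal V)}\max_{S\in\mathcal F}f(S,\boldsymbol v).\tag{MIN-MAX}$$

The right side of (1) is linear in $\boldsymbol v$, so the guarantee of a fixed assortment extends from $\mathcal V$ to its convex hull. Therefore, $0<Y^*(\mathcal V)\le W^*(\mathcal V)$. We drop the argument $\mathcal V$ when it is clear.

There are $T$ customers, who choose independently under the same unknown $\boldsymbol v\in\mathcal V$. A policy $\pi$ selects an assortment in $\mathcal F$ for each customer, as a function of a random seed and the earlier choices. Letting $\mathsf{Rev}_T(\pi,\boldsymbol v)$ be its total expected revenue, we want to solve

$$J_T(\mathcal V)=\sup_\pi\inf_{\boldsymbol v\in\mathcal V}\mathsf{Rev}_T(\pi,\boldsymbol v).\tag{SEQUENTIAL ROBUST}$$

Let $\mathcal P$ be the convex hull of the incidence vectors of the feasible assortments. For $z\ge0$, let $H_z=\{i:r_i>z\}$, which is a revenue-ordered assortment. We say that $\boldsymbol x\in\mathcal P$ *certifies* $z$ if

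$$\sum_{i\in H_z}x_iv_i(r_i-z)\ge z\qquad\text{for all }\boldsymbol v\in\mathsf{Conv}(\mathcal V).\tag{2}$$

The first lemma identifies the targets that can be certified.

**Lemma 3.1 (Which Targets Can Be Certified?).** *A number $z\ge0$ is certified by some $\boldsymbol x\in\mathcal P$ if and only if $z\le W^*$.*

*Proof.* Since $\mathcal F$ is downward closed, for each $\boldsymbol v$ we have

$$\max_{S\in\mathcal F}\sum_{i\in S}v_i(r_i-z)=\max_{\boldsymbol x\in\mathcal P}\sum_{i\in H_z}x_iv_i(r_i-z).$$

By (1), we have $z\le W^*$ if and only if this quantity is at least $z$ for all $\boldsymbol v\in\mathsf{Conv}(\mathcal V)$. The sum on the right is bilinear in $(\boldsymbol x,\boldsymbol v)$, and both domains are compact and convex. The minimax theorem lets us exchange the minimum over $\boldsymbol v$ with the maximum over $\boldsymbol x$, which gives the result. $\square$

It is tempting to draw an assortment with inclusion probabilities $\boldsymbol x$ for each customer, but this need not earn $z$. The next lemma shows why. What matters is how often a product is on display when a customer buys nothing. Let $N_0$ be the number of customers who buy nothing, and let $N_i$ be the number of these customers who were offered product $i$.

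**Lemma 3.2 (Counting No Purchases).** *For any policy $\pi$, weights $\boldsymbol v$ and number $z$,*

$$\mathsf{Rev}_T(\pi,\boldsymbol v)-zT=\sum_{i\in\mathcal A}v_i(r_i-z)\,\mathbb E[N_i]-z\,\mathbb E[N_0].$$

*Proof.* Let $X_i$ be the number of sales of product $i$. For every $S$, we have $\phi_i(S,\boldsymbol v)=v_i\mathbf 1\{i\in S\}\phi_0(S,\boldsymbol v)$. Applying this identity to the assortment offered to each customer, taking expectations and summing gives $\mathbb E[X_i]=v_i\mathbb E[N_i]$. The result follows because the revenue is $\sum_ir_iX_i$ and $T=N_0+\sum_iX_i$. $\square$

We would therefore like $N_i$ to be about $x_iN_0$. Divide the customers into *epochs*, where each epoch ends with a customer who buys nothing. A *rotation policy* is specified by a target $z$, a certificate $\boldsymbol x$, and possibly random opening assortments $C_1,\ldots,C_m\in\mathcal F$. Let $B_{m+1},B_{m+2},\ldots$ be independent draws from a distribution on $\mathcal F$ with inclusion probabilities $\boldsymbol x$, also independent of the opening assortments. The policy operates as follows.

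- Throughout epoch $s\le m$, it offers $C_s\cap H_z$.
- Throughout epoch $s>m$, it offers $B_s\cap H_z$.

The horizon cuts off the last epoch, and long epochs are the most likely to be cut off. This can cost each product one count in $N_i$, which is expensive when $v_i$ is large. The opening assortments collect that count in advance.

**Lemma 3.3 (Guarantee of a Rotation Policy).** *Suppose that $\boldsymbol x$ certifies $z$, that $m\ge1$, and that for some $\theta\ge0$,*

$$\mathbb P\{i\notin C_1\cup\cdots\cup C_m\}\le\theta x_i\qquad\text{for all }i\in H_z.$$

*Then, the rotation policy $\pi$ satisfies $\mathsf{Rev}_T(\pi,\boldsymbol v)\ge(T-m+1-\theta)\,z$ for all $T\ge1$ and $\boldsymbol v\in\mathsf{Conv}(\mathcal V)$.*

*Proof.* Let $D=m-1+\theta$ and $\sigma=N_0+1$, so that exactly the epochs $1,\ldots,\sigma-1$ are completed. Fix $i\in H_z$, and let $I_i$ be the indicator that $i\in C_1\cup\cdots\cup C_m$. We claim that, on every sample path,

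$$N_i\ge I_i-1+\sum_{s=m+1}^{\sigma}\mathbf 1\{i\in B_s\}.\tag{3}$$

If $\sigma\le m$, then the sum is empty and the right side is at most zero. If $\sigma>m$, then all opening epochs are completed, so $N_i\ge I_i+\sum_{s=m+1}^{\sigma-1}\mathbf 1\{i\in B_s\}$. The remaining term of the sum in (3) is at most one, which proves the claim.

The event $\{\sigma\ge s\}$ states that the first $s-1$ epochs end within the horizon. It depends only on the assortments and choices in those epochs, so it is independent of $B_s$. Taking expectations in (3), we obtain

$$\mathbb E[N_i]\ge-\theta x_i+x_i\sum_{s>m}\mathbb P\{\sigma\ge s\}\ge-\theta x_i+x_i(\mathbb E[\sigma]-m)=x_i(\mathbb E[N_0]-D).$$

Since $N_i\ge0$, it follows that $\mathbb E[N_i]\ge x_i(\mathbb E[N_0]-D)^+$, where $a^+=\max\{a,0\}$. Products outside $H_z$ are never offered, and those in $H_z$ have $r_i-z>0$. Thus, Lemma 3.2 and (2) give

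$$\begin{aligned}\mathsf{Rev}_T(\pi,\boldsymbol v)-zT&\ge(\mathbb E[N_0]-D)^+\sum_{i\in H_z}x_iv_i(r_i-z)-z\,\mathbb E[N_0]\\&\ge z\,(\mathbb E[N_0]-D)^+-z\,\mathbb E[N_0]\ \ge\ -zD.\qquad\square\end{aligned}$$

Let $\chi$ be the smallest number of feasible assortments whose union is $\mathcal A$. The following theorem is our main result.

**Theorem 3.4 (Rotating Above a Revenue Threshold is Robust).** *Let $\mathcal V$ be compact. Let $D=n/K-1$ if $\mathcal F$ is the size constraint, and let $D=\chi-1$ otherwise. There is a rotation policy $\pi$, which does not depend on $T$ and offers only products with $r_i>W^*$, such that*

$$\mathsf{Rev}_T(\pi,\boldsymbol v)\ge(T-D)\,W^*\qquad\text{for all }T\ge1\text{ and }\boldsymbol v\in\mathsf{Conv}(\mathcal V).$$

*If $\mathcal V$ is also convex, then $(T-D)\,W^*\le J_T(\mathcal V)\le T\,W^*$.*

*Proof.* By Lemma 3.1, some $\boldsymbol x\in\mathcal P$ certifies $z=W^*$. For a general family, let $C_1,\ldots,C_\chi$ cover $\mathcal A$, and apply Lemma 3.3 with $m=\chi$ and $\theta=0$.

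Under the size constraint, $\mathcal P=\{\boldsymbol x\in[0,1]^n:\sum_ix_i\le K\}$. Increasing $\boldsymbol x$ preserves (2), so we may assume that $\sum_ix_i=K$. A feasible random assortment with these inclusion probabilities always has size $K$. Let $m=\lfloor n/K\rfloor$ and $\theta=n/K-m$, and note that $\theta K=n-mK$ is an integer.

Draw one extra assortment $B_0$ with inclusion probabilities $\boldsymbol x$, independently of the others, and set aside a uniformly random subset of $B_0$ of size $\theta K$. Split the remaining $mK$ products into opening assortments $C_1,\ldots,C_m$ of size $K$. Product $i$ is set aside with probability $\theta x_i$, so Lemma 3.3 applies with $m-1+\theta=n/K-1$.

Finally, if $\mathcal V$ is convex, then it contains a minimizer of the MIN-MAX problem. Under this vector, every feasible assortment earns at most $W^*$ per customer, so $J_T(\mathcal V)\le TW^*$. $\square$

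Since $W^*\ge Y^*$, the policy earns at least $(T-D)Y^*$ for every compact $\mathcal V$, without solving the FIXED ROBUST problem. When there are no constraints, we obtain the earlier theorem in full.

**Corollary 3.5 (The Unconstrained Case).** *If every assortment is feasible and $\mathcal V$ is compact, then $Y^*=W^*$, and $\{i:r_i>Y^*\}$ is the unique optimal solution of smallest cardinality to the FIXED ROBUST problem.*

*Proof.* Let $H=H_{W^*}$. With $K=n$, we have $D=0$, and the policy in Theorem 3.4 always offers $H$. Taking $T=1$ gives $f(H,\boldsymbol v)\ge W^*\ge Y^*$ for all $\boldsymbol v\in\mathcal V$. Thus, $H$ is optimal and $Y^*=W^*$.

Let $\bar{\boldsymbol v}$ solve the MIN-MAX problem, and suppose that $S$ omits a product in $H$. Then, $\sum_{i\in S}\bar v_i(r_i-W^*)<\sum_{i\in H}\bar v_i(r_i-W^*)\le W^*$. The linear inequality in (1) with $z=W^*$ therefore fails at $\bar{\boldsymbol v}$, and hence at some point of $\mathcal V$. So, $S$ is not optimal. $\square$

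### 3.1 Sharpness and Operational Insights

We measure the worst case loss, in customers, by

$$L(\mathcal F)=\sup\big\{T-J_T(\mathcal V)/W^*(\mathcal V)\big\},$$

where the supremum is over all horizons, revenues and compact convex uncertainty sets. For a vector $\boldsymbol\omega$, write $\omega(S)=\sum_{i\in S}\omega_i$. The fractional covering number of $\mathcal F$ is

$$\begin{aligned}\chi_f&=\min\Big\{\sum_{S\in\mathcal F}y_S:\ \boldsymbol y\ge0,\ \sum_{S\ni i}y_S\ge1\text{ for all }i\Big\}\\&=\max\big\{\omega(\mathcal A):\ \boldsymbol\omega\ge0,\ \omega(S)\le1\text{ for all }S\in\mathcal F\big\},\end{aligned}\tag{4}$$

where the second equality is linear programming duality. We have $\chi_f=1$ exactly when $\mathcal A\in\mathcal F$, and $\chi_f=n/K$ under the size constraint.

The next theorem applies to all policies, including those that know $T$ and use the entire sales history.

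**Theorem 3.6 (The Loss is Unavoidable).** *For any $\mathcal F$, we have $\chi_f-1\le L(\mathcal F)\le\chi-1$. Under the size constraint, $L(\mathcal F)=n/K-1$.*

*Proof.* The upper bounds follow from Theorem 3.4. For the lower bound, let $d=\chi_f-1$. The case $d=0$ is immediate, so assume $d>0$. Let $\boldsymbol\omega$ attain the maximum in (4). Some $G\in\mathcal F$ satisfies $\omega(G)=1$, since otherwise we could scale $\boldsymbol\omega$ up. Note that $\omega(\mathcal A\setminus G)=d$.

Fix $T$ and a small $\eta>0$. Below, constants in $O(\cdot)$ depend only on $n$ and $T$. The products in $G$ have revenue $1/\eta$, and the others have revenue one. Let $\mathcal V$ be the convex hull of the following vectors.

- The vector $\boldsymbol v^0$ has $v^0_i=\eta\omega_i+\eta^2$ for $i\in G$, and all other entries equal to $\eta^2$.
- For each $j\notin G$, the vector $\boldsymbol v^j$ has $v^j_j=1/\eta$, and all other entries equal to $\eta^2$.

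We first bound $W^*$. Consider $\boldsymbol v=\lambda_0\boldsymbol v^0+\sum_{j\notin G}\lambda_j\boldsymbol v^j\in\mathcal V$. If $\lambda_0\ge1-\sqrt\eta$, then $f(G,\boldsymbol v)\ge(1-\sqrt\eta)/(1+\eta+n\eta^2)$. Otherwise, some $j\notin G$ has $\lambda_j\ge\sqrt\eta/n$, and $f(\{j\},\boldsymbol v)\ge1/(1+n\sqrt\eta)$. Thus, $W^*\ge1-O(\sqrt\eta)$.

Next, fix a policy $\pi$. Let $S_1,\ldots,S_T$ be the assortments that it offers if nobody buys, which are functions of its seed. Let $\alpha_j=\mathbb P\{j\in S_1\cup\cdots\cup S_T\}$ and $\alpha=\min_{j\notin G}\alpha_j$. For every $S\in\mathcal F$, we have

$$f(S,\boldsymbol v^j)\le\mathbf 1\{j\in S\}+n\eta\qquad\text{and}\qquad f(S,\boldsymbol v^0)\le\omega(S\cap G)+n\eta,$$

and both bounds are at most $1+n\eta$.

Under $\boldsymbol v^j$, a customer who is not offered $j$ buys with probability at most $n\eta^2$. For a seed with $j\notin S_1\cup\cdots\cup S_T$, the policy therefore follows $S_1,\ldots,S_T$ with probability $1-O(\eta^2)$, and its expected revenue is $O(\eta)$. Hence,

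$$\mathsf{Rev}_T(\pi,\boldsymbol v^j)\le T\alpha_j+O(\eta).$$

Under $\boldsymbol v^0$, every customer buys with probability $O(\eta)$, so the policy follows $S_1,\ldots,S_T$ with probability $1-O(\eta)$. Since $\omega(S_t\cap G)\le1-\omega(S_t\setminus G)$, we obtain

$$\mathsf{Rev}_T(\pi,\boldsymbol v^0)\le T-\sum_{t=1}^T\mathbb E[\omega(S_t\setminus G)]+O(\eta)\le T-\sum_{j\notin G}\omega_j\alpha_j+O(\eta)\le T-d\alpha+O(\eta).$$

For every $\alpha$, we have $\min\{T\alpha,\,T-d\alpha\}\le T^2/(T+d)$. Thus, $J_T(\mathcal V)\le T^2/(T+d)+O(\eta)$. Letting $\eta\to0$ gives $L(\mathcal F)\ge Td/(T+d)$, and letting $T\to\infty$ completes the proof. $\square$

The two bounds are close for every family. The greedy algorithm finds a cover with at most $(1+\ln n)\chi_f$ sets (Lovász, 1975). If $\mathcal F$ is a matroid, then $\chi=\lceil\chi_f\rceil$ (Edmonds, 1965), so the bounds differ by less than one customer.

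The next example shows that reacting to the customers is essential under every nontrivial constraint.

**Example 3.7 (Policies Without Feedback).** Suppose that $\mathcal A\notin\mathcal F$ and all revenues equal one. For each $j\in\mathcal A$, let $\boldsymbol v^j$ have entry $1/\eta$ in position $j$ and $\eta$ elsewhere, and let $\mathcal V$ be the convex hull of these vectors. Every vector in $\mathcal V$ has an entry of at least $1/(n\eta)$, so $W^*\ge1/(1+n\eta)$. Every feasible assortment omits some product, so $Y^*\le n\eta$.

A randomized policy that ignores the choices of the customers has time-averaged inclusion probabilities $\boldsymbol x\in\mathcal P$. For the optimal $\boldsymbol\omega$ in (4), we have $\sum_j\omega_jx_j\le1$, so some $x_j$ is at most $1/\chi_f$. Under $\boldsymbol v^j$, this policy earns at most $T(1/\chi_f+n\eta)$. As $\eta\to0$, fixed assortments thus guarantee nothing and lotteries guarantee at most $T/\chi_f$. The guarantee of rotation tends to $T-D$.

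The convex hull in the definition of $W^*$ cannot be removed either.

**Example 3.8 (A Nonconvex Uncertainty Set).** Let $n=2$, $K=1$, $r_1=r_2=1/\eta$ and $\mathcal V=\{(\eta,\eta^2),(\eta^2,\eta)\}$. An informed firm earns $1/(1+\eta)$ per customer under either vector. For fixed $T$, nobody buys with probability $1-O(\eta)$, and along that path one of the products is offered at most $T/2$ times in expectation. Thus, $J_T(\mathcal V)\le T/2+O(\eta)$. If the benchmark were minimized over $\mathcal V$ alone, then no loss depending only on $\mathcal F$ would suffice.

Our last example applies the results to pricing.

**Example 3.9 (Joint Pricing and Assortment).** Suppose that each item can be sold at one of $p$ prices. Treat each item–price pair as a product, and allow at most one pair per item. The uncertainty set may link the weights of all pairs in any way. Offering all items at their first price, then at their second price, and so on, gives $\chi\le p$. Taking $\boldsymbol\omega$ to be the indicator of the pairs of one item gives $\chi_f\ge p$. Therefore, $L(\mathcal F)=p-1$, regardless of the number of items.

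### 3.2 Computing the Policy

Suppose that $\mathcal V=\{\boldsymbol v:\boldsymbol A\boldsymbol v\ge\boldsymbol b\}$ is a rational polytope in $\mathbb R^n_{++}$. By linear programming duality, $\boldsymbol x\in\mathcal P$ certifies $z$ if and only if there is a vector $\boldsymbol y\ge0$ with

$$\boldsymbol b^\top\boldsymbol y\ge z\qquad\text{and}\qquad(\boldsymbol A^\top\boldsymbol y)_i=x_i(r_i-z)^+\quad\text{for all }i.$$

For fixed $z$, these constraints are linear in $(\boldsymbol x,\boldsymbol y)$. If $\mathcal V$ is instead given by a list of points, then we impose (2) at each point. By Lemma 3.1, bisection finds a certified $z\ge W^*-\epsilon$ after $O(\log(\max_ir_i/\epsilon))$ feasibility problems.

Whenever linear functions can be maximized over $\mathcal F$ in polynomial time, we can solve these problems and decompose $\boldsymbol x$ into at most $n+1$ feasible assortments in polynomial time (Grötschel et al., 1988). The proof of Theorem 3.4 works for any certified $z$, giving the guarantee $(T-D)z$.

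It remains to find the opening assortments. They are explicit under the size constraint, and the algorithm of Edmonds (1965) finds a smallest cover for a matroid. For other families, we can use the greedy cover, which gives $D\le(1+\ln n)\chi_f-1$.

## 4. A Static Model: Random Assortments Under a Size Constraint

For $T=1$, a policy is a distribution over assortments, and we obtain the problem of Wang et al. (2024). In this section, we impose the size constraint and assume that $\mathcal V=\{\boldsymbol v^1,\ldots,\boldsymbol v^G\}$ is an explicit list of rational vectors.

The FIXED ROBUST problem admits no constant factor approximation in this setting unless P = NP. To see this, take an instance of the hitting set problem, use unit revenues, and create one vector for each set, with weight $1/\eta$ on its members and $\eta$ elsewhere. Then, $Y^*\ge1/(1+\eta)$ if $K$ elements hit all sets, and $Y^*\le n\eta$ otherwise. Randomization changes the picture.

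**Theorem 4.1 (One Half is the Approximation Threshold).** *Consider the size constraint and a finite uncertainty set.*

*(a) In polynomial time, we can compute a number $z\ge J_1(\mathcal V)/2$ and sample a feasible assortment $S$ such that $\mathbb E[f(S,\boldsymbol v)]\ge z$ for all $\boldsymbol v\in\mathcal V$. The assortment contains only products with $r_i>z$.*

*(b) For any fixed $\epsilon>0$, it is NP-hard to approximate $J_1(\mathcal V)$ within a factor of $1/2+\epsilon$, even with only two distinct revenues.*

*Proof.* We prove part (a) here and part (b) in Appendix A. Let $a_i^g=v_i^g/(1+v_i^g)$, and let $\Lambda$ be the optimal value of the linear program

$$\max\Big\{\lambda:\ \boldsymbol x\in\mathcal P,\ \ \sum_ir_ip_i^g\ge\lambda,\ \ \sum_ip_i^g\le1,\ \ 0\le p_i^g\le a_i^gx_i\ \text{ for all }i,g\Big\}.$$

Any random assortment gives a feasible solution, with $\boldsymbol x$ its inclusion probabilities, $p_i^g$ its purchase probabilities under $\boldsymbol v^g$, and $\lambda$ its worst case revenue. Thus, $\Lambda\ge J_1(\mathcal V)$. Let $z=\Lambda/2$, take an optimal solution, and increase $\boldsymbol x$ until $\sum_ix_i=K$. For every $g$,

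$$\sum_{i\in H_z}x_ia_i^g(r_i-z)\ge\sum_ip_i^g(r_i-z)\ge\Lambda-z=z.\tag{5}$$

Pivotal sampling draws, in polynomial time, a set $B$ of size $K$ with inclusion probabilities $\boldsymbol x$ whose membership indicators are negatively associated (Dubhashi et al., 2007; Brändén and Jonasson, 2012). In particular, for every nonincreasing set function $h$,

$$\mathbb E[\mathbf 1\{i\in B\}\,h(B\setminus\{i\})]\ge x_i\,\mathbb E[h(B\setminus\{i\})].$$

We offer $S=B\cap H_z$ and argue as in El Housni and Hennebelle (2026). Fix $g$, and let $\bar\phi_i=\mathbb E[\phi_i(S,\boldsymbol v^g)]$ for $i=0,1,\ldots,n$. For $i\in H_z$, we have $\phi_i(S,\boldsymbol v^g)\ge\mathbf 1\{i\in B\}\,a_i^g\,\phi_0(S\setminus\{i\},\boldsymbol v^g)$. The no purchase probability is nonincreasing in the assortment, so $\bar\phi_i\ge x_ia_i^g\bar\phi_0$. Using (5),

$$\mathbb E[f(S,\boldsymbol v^g)]=z(1-\bar\phi_0)+\sum_{i\in H_z}\bar\phi_i(r_i-z)\ge z(1-\bar\phi_0)+z\bar\phi_0=z.\qquad\square$$

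## 5. Conclusions

We extended the optimality of a revenue threshold in the robust logit model to all downward closed constraints. When the weights are fixed and no purchases are observed, a rotation policy guarantees the min-max revenue from all but $\chi-1$ customers. For convex uncertainty sets, no policy can guarantee more than the min-max revenue. Under a size constraint, the worst case loss is exactly $n/K-1$ customers.

Some questions remain open. For a general family with $\chi_f<\chi$, we only locate $L(\mathcal F)$ between $\chi_f-1$ and $\chi-1$. For a particular nonconvex uncertainty set, learning may earn more than $W^*$ per customer, and we do not claim that rotation is optimal there. It would also be useful to incorporate limited inventory.

## A. Appendix: Proof of Theorem 4.1(b)

We reduce from Label Cover. An instance consists of a biregular bipartite graph with sides $U$ and $Q$, label sets $\mathbb Z_R$ and $\Sigma$, and a map $\rho_e:\Sigma\to\mathbb Z_R$ for each edge $e$. A labeling assigns $a_u\in\mathbb Z_R$ to each $u\in U$ and $b_q\in\Sigma$ to each $q\in Q$. It satisfies the edge $e=(u,q)$ if $\rho_e(b_q)=a_u$.

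For every $\delta\in(0,1)$, there are label sets of constant size for which the following two cases are NP-hard to distinguish (Arora et al., 1998; Raz, 1998; see Feige, 1998, for regularity). In the first case, some labeling satisfies all edges. In the second, no labeling satisfies more than a fraction $\delta$ of them. By adding unused labels, we may assume that $R\ge1/\delta$.

**Construction.** Let $k=\lceil R^2/\delta\rceil$, $M=R|Q|^k$ and $K=M|U|+|Q|^k$, so that $K\le(1+\delta)M|U|$. There are two kinds of products.

- A *high* product $(u,c,a)\in U\times\{1,\ldots,M\}\times\mathbb Z_R$ has revenue $R$.
- A *low* product $(\boldsymbol q,\boldsymbol b,s)\in Q^k\times\Sigma^k\times\mathbb Z_R$ has revenue one.

There is one scenario for each tuple $(\boldsymbol q,j,e,c,a)$, where $\boldsymbol q\in Q^k$, $1\le j\le k$, $e=(u,q_j)$ is an edge, $1\le c\le M$ and $a\in\mathbb Z_R$. This scenario *wants* the high product $(u,c,a)$ and all low products $(\boldsymbol q,\boldsymbol b,s)$ with $\rho_e(b_j)+s\ne a$. Let $n$ be the number of products and $\eta=\delta/(3Rn)$. The scenario gives weight $\eta^{-2}$ to its wanted low products, $\eta^{-1}$ to its wanted high product, and $\eta$ to all other products. Since $k$ is constant, the construction has polynomial size.

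For a given scenario, define the *ideal revenue* of an assortment as follows. It is one if the assortment contains a wanted low product. It is $R$ if the assortment contains the wanted high product and no wanted low product. It is zero otherwise. In each case, the customer departs from the corresponding outcome with probability at most $3n\eta$. The expected revenue is therefore within $3Rn\eta=\delta$ of the ideal revenue.

**The first case.** Take a labeling that satisfies all edges, and draw $s$ uniformly from $\mathbb Z_R$. Offer $(u,c,a_u+s)$ for all $u$ and $c$, and offer $(\boldsymbol q,(b_{q_1},\ldots,b_{q_k}),s)$ for all $\boldsymbol q$. This assortment has size $K$.

Consider a scenario $(\boldsymbol q,j,e,c,a)$, and note that $\rho_e(b_{q_j})+s=a_u+s$. With probability $1/R$, we have $a=a_u+s$, and the ideal revenue is $R$. Otherwise, a wanted low product is offered, and the ideal revenue is one. Thus, $J_1(\mathcal V)\ge2-1/R-\delta\ge2-2\delta$.

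**The second case.** Fix an assortment $S$ with $|S|\le K$. We bound its average ideal revenue over a uniformly random scenario.

Let $y_{u,a}$ be the fraction of indices $c$ with $(u,c,a)\in S$, and let $y_u=\sum_ay_{u,a}$. The average of $y_u$ over $U$ is at most $1+\delta$. Writing $\mathbb E_{e\mid q}$ for the average over the edges $e=(u,q)$ at $q$, define

$$F(q)=\mathbb E_{e\mid q}[y_u]\in[0,R],\qquad h_s(q)=\max_{b\in\Sigma}\mathbb E_{e\mid q}[y_{u,\rho_e(b)+s}]\in[0,1].$$

By regularity, the average of $F$ over $Q$ is at most $1+\delta$.

We claim that the average of each $h_s$ over $Q$ is at most $3\sqrt\delta$. Let $\ell=1/\sqrt\delta$, and label each $q$ with a maximizer in $h_s(q)$. If $y_u\le\ell$, then give $u$ the label $a-s$ with probability $y_{u,a}/\ell$, assigning any remaining probability arbitrarily. Label the other vertices of $U$ arbitrarily. By Markov's inequality and regularity, they touch at most a fraction $2/\ell$ of the edges. The expected fraction of satisfied edges is then at least $(\mathbb E_q[h_s(q)]-2/\ell)/\ell$. This fraction is at most $\delta$, which proves the claim.

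Now condition on the component $\boldsymbol q$ of the scenario. If $S$ contains no low product with first component $\boldsymbol q$, then the average ideal revenue is $\frac1k\sum_jF(q_j)$. If $S$ contains some $(\boldsymbol q,\boldsymbol b,s)$, then the ideal revenue can equal $R$ only when $a=\rho_e(b_j)+s$ and $(u,c,a)\in S$. Since $a$ is uniform on $\mathbb Z_R$, the average ideal revenue is then at most $1+\frac1k\sum_jh_s(q_j)$.

Let $\Delta(\boldsymbol q)$ be the sum of the absolute deviations from their means of the $R+1$ averages $\frac1k\sum_jF(q_j)$ and $\frac1k\sum_jh_s(q_j)$, $s\in\mathbb Z_R$. In both situations above, the average ideal revenue is at most $1+3\sqrt\delta+\Delta(\boldsymbol q)$. The vertices $q_1,\ldots,q_k$ are independent and uniform, so bounding each expected deviation by a standard deviation gives

$$\mathbb E[\Delta(\boldsymbol q)]\le\frac{R}{\sqrt k}+R\cdot\frac1{\sqrt k}\le2\sqrt\delta.$$

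Every feasible assortment thus has average expected revenue at most $1+5\sqrt\delta+\delta$. The same bound holds for every distribution over assortments, so $J_1(\mathcal V)\le1+6\sqrt\delta$.

The ratio $(1+6\sqrt\delta)/(2-2\delta)$ tends to $1/2$ as $\delta\to0$. Choosing $\delta$ so that it is below $1/2+\epsilon$ completes the proof. $\square$
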